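# The price of squaring up interval linear systems of equations and inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to certify strong solvability of an interval linear system is to add real equations until the system becomes square. We determine how much this loses when the added equations are chosen optimally. The loss, or *price*, is the factor by which the radii have to be reduced. For mixed systems with $k$ equations whose right-hand sides are nondegenerate intervals, the worst-case price lies between $k$ and $2k$, and linear programming finds added equations achieving the upper bound. The price is linear in $k$ already for sparse equations in $k+1$ free variables. This remains so if the added equation may be any continuous one and the data may be split into $2^{ck}$ boxes, for an absolute constant $c>0$. For radii of rank one we find the exact worst-case price. It is $k$ for mixed systems, and the projection constant of $\ell_1^k$ for equations in free variables.

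**Keywords:** *Interval matrix, interval linear system, strong solvability, full rank, plank theorem.*

## 1 Introduction

An interval linear system is strongly solvable if each of its realizations has a solution. Hladík [7] characterized this property for mixed equations and inequalities by $2^k$ linear systems, where $k$ is the number of equations. Since the problem is intractable, he also proposed a cheap test: append real equations to obtain a square system, enclose its solutions, and check the inequalities on the enclosure. We call this approach *squaring up*. It also underlies existence tests for underdetermined nonlinear equations [9].

In the example of [7], the test succeeds up to the radius $0.6929$, while the true threshold is $0.7391$. Such a gap may come from a poor choice of the added equations, from overestimation in the enclosure, or from squaring up itself. Only the last cause cannot be removed by a better implementation, and it is the subject of this paper.

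Some qualitative facts are known. A full-rank interval matrix need not contain a regular square submatrix; see [12]. Whether the kernels of a convex family of surjective matrices have a common complement was studied by Izmailov [8]. We are not aware of earlier bounds on the loss of the best squaring up.

We prove the following bounds on the worst-case price, assuming that the right-hand sides of the equations are nondegenerate intervals. Here $n$ is the number of free variables and $\lambda_k=2^{-k}\sum_{s\in\{\pm1\}^k}|s_1+\dots+s_k|\sim\sqrt{2k/\pi}$.

| System | Radii of the equations | Worst-case price |
|---|---|---|
| mixed | arbitrary | between $k$ and $2k$ |
| mixed | rank one | exactly $k$ |
| free variables, equations only | arbitrary | at most $k$; equal to $1$ for $k\le2$ |
| the same, $n=k+1$, $k\ge54$ | relative | at least $\frac12\lfloor k/9\rfloor-1$ |
| free variables, equations only | rank one | exactly $\lambda_k$ |
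| free variables, equations only | nonnegative rank $\rho\ge1$ | at most $8\rho\sqrt{2\ln(8n)}$ |

The fourth line (Theorem 4) is the main obstruction. It concerns a matrix with three nonzeros or fewer in each row and column, which keeps full rank under all relative errors below $100\%$. Only one equation has to be added. Yet no choice of it withstands errors of order $1/k$, and neither nonlinear equations nor subexponential subdivision change this order.

We use the following notation. An interval matrix $\boldsymbol A=[\underline A,\overline A]$ has center $A_c$ and radius $A_\Delta$, and $\boldsymbol A(\delta)=[A_c-\delta A_\Delta,A_c+\delta A_\Delta]$. It has full row rank if all its members do. We write $e$ for the all-ones vector, $e_i$ for the unit vectors, and $T_v$ for the diagonal matrix with diagonal $v$. We put $\operatorname{sgn}(0)=1$. Inequalities, signs and absolute values act entrywise. Sums over $s$ run through $\{\pm1\}^k$.

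## 2 Squaring up a general interval linear system

For $\delta>0$, let $\mathcal S(\delta)$ be the system

$$\boldsymbol A(\delta)x+\boldsymbol B(\delta)y=\boldsymbol b(\delta),\quad \boldsymbol C(\delta)x+\boldsymbol D(\delta)y\le\boldsymbol d(\delta),\quad x\ge0,\tag{1}$$

with $x\in\mathbb R^m$, $y\in\mathbb R^n$ and $k\ge1$ equations. **Throughout, we assume $b_\Delta>0$.**

We say that $\mathcal S(\delta)$ *can be squared up* if there are $m+n-k$ real equations $A'x+B'y=b'$ with the following property. For every realization, the square system

$$Ax+By=b,\quad A'x+B'y=b'$$

is nonsingular, and its solution satisfies $Cx+Dy\le d$ and $x\ge0$. Fixing a variable is a special case of adding an equation. The definition allows no overestimation, so our lower bounds apply to every enclosure method.

Let $r$ be the supremum of those $\delta$ for which $\mathcal S(\delta)$ is strongly solvable. Let $r_\square$ be the supremum of those for which it can be squared up. Clearly $r_\square\le r$. For $0<r<\infty$, the *price* is $r/r_\square$.

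We use homogeneous variables $z=(x,y^1,y^2,t)$. Put

$$M_c=(A_c\ \ B_c\ \ {-B_c}\ \ {-b_c}),\qquad M_\Delta=(A_\Delta\ \ B_\Delta\ \ B_\Delta\ \ b_\Delta),$$

$$Z_\delta=\{z\ge0;\ \overline{C(\delta)}x+\overline{D(\delta)}y^1-\underline{D(\delta)}y^2\le t\,\underline{d(\delta)}\}.$$

The convex cone $Z_\delta$ grows as $\delta$ decreases. We need two published results.

**Theorem A** (Hladík [7, Theorem 4]). *The system $\mathcal S(\delta)$ is strongly solvable if and only if for each $s\in\{\pm1\}^k$ there is $z_s\in Z_\delta$ with last coordinate $1$ such that $M_cz_s=\delta T_sM_\Delta z_s$.*

**Theorem B** (Ball [1]). *Let $\phi_1,\dots,\phi_k$ be linear functionals on a finite-dimensional normed space, and let $a\in\mathbb R^k$. There is a vector $h$ with $\|h\|\le1$ and $|a_i+\phi_i(h)|\ge\|\phi_i\|/k$ for all $i$.*

### 2.1 Mixed systems

We look for the added equations through an affine parametrization $z(\xi)=z^0+\sum_{i=1}^k\xi_iz^i$, in the spirit of affine decision rules [2]. The unknowns are $z^0,\dots,z^k$ and $\omega\in\mathbb R^k$, and the conditions are

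$$M_cz^0=0,\quad M_cz^i=\omega_ie_i\ \ (i=1,\dots,k),\quad z^0\text{ has a positive last coordinate},\tag{2a}$$

$$z(\xi)\in Z_\delta,\quad\delta M_\Delta z(\xi)<\omega\quad\text{for all }\xi\in[-1,1]^k.\tag{2b}$$

The maximum of $c^Tz(\xi)$ over the cube is $c^Tz^0+\sum_i|c^Tz^i|$. By homogeneity, the strict inequalities may be given a unit slack. Thus (2) is a linear program of polynomial size.

**Lemma 1.** *If (2) is feasible, then $\mathcal S(\delta)$ can be squared up. The added equations are obtained from a solution of (2) by linear algebra.*

*Proof.* Note that $\omega>0$. Let $w^i$ and $w(\xi)$ be the images of $z^i$ and $z(\xi)$ under the map $(x,y^1,y^2,t)\mapsto(x,y^1-y^2,t)$. By (2a), the vectors $w^0,\dots,w^k$ are linearly independent. Let $V$ be their span. Then

$$L=\{(x,y);\ (x,y,1)\in V\}$$

is an affine subspace of dimension $k$. We add $m+n-k$ equations that describe $L$.

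Fix a realization and put $G=(A\ \ B\ \ {-b})$. On the cube we have

$$|Gw(\xi)-T_\omega\xi|\le\delta M_\Delta z(\xi)<\omega.$$

So the affine map $\xi\mapsto\xi-T_\omega^{-1}Gw(\xi)$ sends the cube into its interior. Its linear part $H$ therefore has $\|H\|_\infty<1$, and the map has a fixed point $\xi^*$ in the open cube.

The matrix $G(w^1\cdots w^k)=T_\omega(I-H)$ is nonsingular. Hence $V\cap\ker G$ is the line spanned by $w(\xi^*)$. The last coordinate of $w(\xi)$ is nonnegative on the cube and positive at its center, so it is positive at $\xi^*$. It follows that $Ax+By=b$ has exactly one solution in $L$, and the square system is nonsingular. This solution satisfies the inequalities because $z(\xi^*)\in Z_\delta$. □

Next we combine the $2^k$ vectors of Theorem A into a solution of (2). Ball's theorem was first applied to componentwise perturbations by Zhang [13], who sharpened Rump's estimate [11] of the distance of a square matrix to singularity. We use it in the following dual form.

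**Lemma 2.** *Let a vector $\nu_s\in\mathbb R^k$, $\nu_s\ge0$, be given for each $s\in\{\pm1\}^k$. There are numbers $\pi_s\ge0$ with sum $1$ and vectors $h_s\in\mathbb R^k$ with $\|h_s\|_1\le\pi_s$ such that*

$$\sum_s\pi_sT_s\nu_s=0,\qquad\sum_sT_s\nu_sh_s^T=T_\omega,\qquad\text{where }\omega=\frac1k\sum_s\pi_s\nu_s.$$

*Proof.* After grouping terms with the same $s$, it suffices to show that zero lies in the convex hull of the compact set

$$\big\{(T_s\nu_s,\ T_s\nu_sh^T-\tfrac1kT_{\nu_s});\ s\in\{\pm1\}^k,\ \|h\|_1\le1\big\}.$$

If it does not, separation gives $a\in\mathbb R^k$ and $P\in\mathbb R^{k\times k}$ with

$$\sum_{i=1}^k(\nu_s)_i\big(s_i(a+Ph)_i-\tfrac1kP_{ii}\big)<0\tag{3}$$

for all such $s$ and $h$. As a functional on $\ell_1^k$, the $i$th row of $P$ has norm at least $|P_{ii}|$. By Theorem B, some $h$ with $\|h\|_1\le1$ satisfies $|(a+Ph)_i|\ge|P_{ii}|/k$ for all $i$. For $s=\operatorname{sgn}(a+Ph)$, every term in (3) is nonnegative. This is a contradiction. □

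**Theorem 1.** *If $\mathcal S(\delta_0)$ is strongly solvable and $0<\delta<\delta_0/(2k)$, then (2) is feasible. In particular, the price is at most $2k$.*

*Proof.* Rescale the radii so that $\delta_0=1$. Take the vectors $z_s$ from Theorem A and apply Lemma 2 to $\nu_s=M_\Delta z_s$. Since $\nu_s\ge b_\Delta>0$, we have $\omega>0$. Put

$$z(\xi)=\sum_s(\pi_s+h_s^T\xi)z_s.$$

Then $M_cz(\xi)=T_\omega\xi$ and the last coordinate of $z^0$ is $1$, which gives (2a).

On the cube, $0\le\pi_s+h_s^T\xi\le2\pi_s$. Therefore $z(\xi)\in Z_1\subseteq Z_\delta$ and $\delta M_\Delta z(\xi)\le2k\delta\omega<\omega$. □

For radii of rank one, which include uniform radii, we get the exact constant. The lower bound is a trace argument. Related limitations of affine rules are known in robust optimization [3].

**Theorem 2.** *Suppose that $(A_\Delta\ B_\Delta\ b_\Delta)$ has rank one. If $\mathcal S(\delta_0)$ is strongly solvable and $0<\delta<\delta_0/k$, then (2) is feasible. For every $k$, some system with such radii has price exactly $k$.*

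*Proof.* Let $\delta_0=1$. Write $M_\Delta=uv^T$, where $u>0$, $v\ge0$, and the last entry of $v$ is positive. Rescale the vectors of Theorem A so that $v^Tz_s=1$. Then $M_cz_s=T_su$. Put

$$z(\xi)=2^{-k}\sum_s(1+s^T\xi/k)z_s.$$

On the cube, $z(\xi)\in Z_1$, $M_cz(\xi)=T_u\xi/k$ and $M_\Delta z(\xi)=u$. So (2) holds with $\omega=u/k$.

For sharpness, consider the following system with $2^k$ variables:

$$\sum_sx_s\,s=[-\delta e,\delta e],\qquad\sum_sx_s\le1,\qquad x\ge0.$$

Here $r=1$. If the system can be squared up, the solution of the square system is an affine function of the right-hand side, say $x_s=\pi_s+h_s^Tb$. The equations give $\sum_ssh_s^T=I$. The inequalities give $\pi_s\ge\delta\|h_s\|_1$ and $\sum_s\pi_s\le1$. Taking traces,

$$k=\sum_ss^Th_s\le\sum_s\|h_s\|_1\le1/\delta.\qquad\square$$

**Example 1.** The example in [7] has one equation and uniform radii. By Theorem 2, the program (2) is feasible for every $\delta<r\approx0.7391$. The gap observed there is thus not inherent in squaring up.

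### 2.2 Equations with free variables

In the rest of Section 2, the system is $\boldsymbol B(\delta)y=\boldsymbol b(\delta)$, with no inequalities or sign restrictions. Since $b_\Delta>0$, it is strongly solvable if and only if $\boldsymbol B(\delta)$ has full row rank. It can be squared up if and only if there is $R\in\mathbb R^{n\times k}$ such that

$$BR\text{ is nonsingular for every }B\in\boldsymbol B(\delta).\tag{4}$$

Indeed, the columns of $R$ form a basis of the kernel of $B'$.

**Theorem 3.** *Let $\boldsymbol B(1)$ have full row rank. Then (4) can be satisfied with $\delta=1/k$. If $k\le2$, it can be satisfied with $\delta=1$.*

*Proof.* Theorem A, applied with the right-hand side $[-e,e]$, gives vectors $y_s$ with

$$\nu_s:=T_sB_cy_s>B_\Delta|y_s|.$$

Apply Lemma 2 and put $R=\sum_sy_sh_s^T$. Then

$$B_cR=T_\omega,\qquad B_\Delta|R|e\le\sum_s\pi_sB_\Delta|y_s|<k\omega.\tag{5}$$

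Hence $BR$ is strictly diagonally dominant for every $B\in\boldsymbol B(1/k)$.

For $k=2$, take $R=(y_{(1,1)}\ \ y_{(1,-1)})$. For every $B\in\boldsymbol B(1)$, the matrix $BR$ has the sign pattern $\begin{pmatrix}+&+\\+&-\end{pmatrix}$, so it is nonsingular. □

### 2.3 One added equation

The example in Theorem 2 needs exponentially many variables and relies on their nonnegativity. We now show that a linear price occurs without either feature.

We start from the $3\times4$ sign pattern that contains every sign vector, up to negation, as a column. It is a standard example of a pattern that forces full rank [4]. We rewrite its equations as conditions that two linear forms have the same sign. Then we stretch each condition into a long chain, along which small relative errors accumulate.

**Theorem 4.** *Let $k\ge54$ and $\mu=\lfloor k/9\rfloor-2$. There is $B_c\in\{0,\pm1\}^{k\times(k+1)}$, with at most three nonzeros in each row and column, such that the following holds for $B_\Delta=|B_c|$.*

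1. *The matrix $\boldsymbol B(\delta)$ has full row rank if and only if $\delta<1$.*
2. *Let $j$ be an integer with $0\le3j<\mu$, and let $2/(\mu-3j)\le\delta\le1/2$. In any cover of $\boldsymbol B(\delta)$ by at most $2^j$ interval matrices, some member $\boldsymbol B^*$ has this property: there is no continuous function $F$ on a nonempty open set $U\subseteq\mathbb R^{k+1}$ such that $y\mapsto(By,F(y))$ is injective on $U$ for every $B\in\boldsymbol B^*$.*

*In particular, the price is at least $\mu/2$. For $\mu\ge8$, even at $\delta=4/\mu$, the data cannot be covered by $2^{\lfloor\mu/6\rfloor}$ boxes that can each be squared up.*

*Proof.* **The matrix.** We begin with ten *basic* variables: $\alpha_1,\dots,\alpha_4$, and $\beta_a,\gamma_a$ for $a=2,3,4$. For each triple $(a,b,c)\in\{(2,3,4),(3,4,2),(4,2,3)\}$, consider three pairs of linear forms,

$$(\alpha_1-\beta_a,\ \alpha_b+\beta_a),\qquad(\alpha_a+\gamma_a,\ \alpha_c-\gamma_a),\qquad(\beta_a,\ \gamma_a).\tag{6}$$

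For each of the nine pairs $(\varphi,\psi)$, introduce new variables $\eta_0,\dots,\eta_q$ and the *chain* of equations

$$\eta_0-\varphi=0,\qquad\eta_l-\eta_{l-1}=0\ \ (l=1,\dots,q),\qquad\psi-\eta_q=0.$$

Choose the nine lengths $q\ge\mu$ so that there are $k$ equations in total. Each chain has one more equation than new variables, so there are $k+1$ variables. Let $B_c$ be the matrix of this system.

**Full rank.** For $\delta\ge1$, the zero matrix belongs to $\boldsymbol B(\delta)$. For $\delta<1$, every $B\in\boldsymbol B(\delta)$ has the sign pattern of $B_c$. Suppose that $p^TB=0$.

The columns $\eta_l$ force the entries of $p$ on one chain to be all positive, all negative, or all zero. The column $\beta_a$ forces the first and third chains in (6) to be of the same type. The column $\gamma_a$ does the same for the second and third. So there is one sign $\sigma_a\in\{+,0,-\}$ for each triple.

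In the triples $a=2,3,4$, the columns $\alpha_1,\dots,\alpha_4$ have the signs

$$\begin{pmatrix}-&-&+&+\\-&+&-&+\\-&+&+&-\end{pmatrix}.$$

These columns exhaust the sign vectors up to negation. If $(\sigma_2,\sigma_3,\sigma_4)\ne0$, then for one of them all nonzero terms of the product with $p$ have the same sign, and there is at least one such term. This is impossible, so $p=0$.

**Choice of a box.** Call the coefficient $g_l$ in $\eta_l-g_l\eta_{l-1}=0$ a *gain*. Consider the matrices in which every gain is $1-\delta$ or $1+\delta$ and all other entries are at their centers. Some member $\boldsymbol B^*$ of the cover contains at least a fraction $2^{-j}$ of them.

The matrices of this kind in $\boldsymbol B^*$ form a product set. So all but at most $j$ gains may take any value in $[1-\delta,1+\delta]$ within $\boldsymbol B^*$. Fix each exceptional gain at an endpoint allowed by $\boldsymbol B^*$. Let $\mathcal B\subseteq\boldsymbol B^*$ be the box obtained by letting the other gains range over $[1-\delta,1+\delta]$, with the remaining entries at their centers.

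**Orientation of the kernels.** Let $B\in\mathcal B$ and $By=0$ with $y\ne0$. In each pair (6), $\psi$ is a positive multiple of $\varphi$. Hence $\beta_a$ is a convex combination of $\alpha_1$ and $-\alpha_b$ with positive weights. Likewise, $\gamma_a$ is such a combination of $-\alpha_a$ and $\alpha_c$, and it is a positive multiple of $\beta_a$.

It follows that $\alpha\ne0$. It also follows that, for every splitting of $\{1,2,3,4\}$ into two pairs, a positive combination of the $\alpha_i$ in one pair equals a positive combination of those in the other.

Suppose that $\alpha$ has at most two positive and at most two negative entries. Then its two largest entries are nonnegative and its two smallest are nonpositive. The corresponding splitting forces $\alpha=0$, a contradiction.

So $\alpha$ has at least three positive or at least three negative entries. Let $\tau(B)$ be the unit kernel vector of the first kind. The two alternatives are disjoint open conditions, and the kernel line depends continuously on $B$. Thus $\tau$ is continuous on $\mathcal B$.

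**Four kernel vectors with sum zero.** For $t=1,\dots,4$, put $\alpha_t=-3$ and $\alpha_i=1$ for $i\ne t$. In each triple $(a,b,c)$, define the other basic variables by the table below.

| $t$ | $\beta_a$ | $\gamma_a$ | first pair in (6) | second pair in (6) |
|---|---|---|---|---|
| $1$ | $-\frac32$ | $-\frac12$ | $(-\frac32,-\frac12)$ | $(\frac12,\frac32)$ |
| $a$ | $\frac12$ | $\frac32$ | $(\frac12,\frac32)$ | $(-\frac32,-\frac12)$ |
| $b$ | $\frac32$ | $\frac12$ | $(-\frac12,-\frac32)$ | $(\frac32,\frac12)$ |
| $c$ | $-\frac12$ | $-\frac32$ | $(\frac32,\frac12)$ | $(-\frac12,-\frac32)$ |

Every basic variable sums to zero over $t$. In every pair, $\varphi$ and $\psi$ have the same sign, and their absolute values are $\frac12$ and $\frac32$ in some order.

We extend these values along each chain. For every exceptional gain $g$ in the chain, fix two other gains at $g^{-1/2}$. This value lies in $[1-\delta,1+\delta]$ because $\delta\le1/2$. The fixed gains now have product $1$, and $q'\ge\mu-3j$ gains remain free.

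Let $\kappa_l$ be the product of the fixed gains among the first $l$ steps. Let $\theta_l$ be the number of free gains among these steps, divided by $q'$. Define

$$\eta_l=\kappa_l\big((1-\theta_l)\varphi+\theta_l\psi\big).\tag{7}$$

Then $\eta_0=\varphi$ and $\eta_q=\psi$. At a fixed step, the ratio $\eta_l/\eta_{l-1}$ is the prescribed gain. At a free step,

$$\left|\frac{\eta_l}{\eta_{l-1}}-1\right|=\frac{|\psi-\varphi|}{q'\,|(1-\theta_{l-1})\varphi+\theta_{l-1}\psi|}\le\frac2{q'}\le\delta.$$

We have obtained vectors $y^{(t)}$ and matrices $B^{(t)}\in\mathcal B$ such that $y^{(t)}$ is a positive multiple of $\tau(B^{(t)})$. The coefficients in (7) do not depend on $t$. Therefore

$$y^{(1)}+y^{(2)}+y^{(3)}+y^{(4)}=0.\tag{8}$$

**No added equation works.** Suppose that $F$ and $U$ exist. Take a closed ball of radius $2\varepsilon$ in $U$, with center $y_0$. By injectivity, the continuous function

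$$(B,y,\vartheta)\mapsto F(y+\vartheta\tau(B))-F(y)$$

has no zero on the connected set $\mathcal B\times\{y;\ \|y-y_0\|\le\varepsilon\}\times(0,\varepsilon]$. So it has constant sign there.

By (8), a small multiple of the four vectors $y^{(t)}$ forms a closed polygon starting at $y_0$. Along each of its four sides, $F$ changes strictly and in the same direction. This is impossible.

The last two assertions follow by taking $F$ linear, with $j=0$ and $j=\lfloor\mu/6\rfloor$, respectively. □

### 2.4 Radii of low rank

The radius matrix in Theorem 4 has large rank. We show that a linear price with free variables requires large nonnegative rank or exponentially many variables. The number $\lambda_k$ below is the projection constant of $\ell_1^k$, computed by Grünbaum [6], and the averaging argument is classical.

**Theorem 5.** *If $B_\Delta$ has rank one and $\boldsymbol B(1)$ has full row rank, then (4) can be satisfied with $\delta=1/\lambda_k$. For every $k$, some system with $B_\Delta=ee^T$ has price exactly $\lambda_k$.*

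*Proof.* Write $B_\Delta=uv^T$ with $u,v\ge0$. Full row rank survives a small increase of $u$, so we may assume $u>0$. Apply Theorem A with the right-hand side $[-u,u]$. After rescaling, we get vectors $y_s$ with $B_cy_s=T_su$ and $v^T|y_s|<1$.

Put $R=2^{-k}\sum_sy_ss^T$. Then $B_cR=T_u$, and for $\xi\ne0$,

$$v^T|R\xi|<2^{-k}\sum_s|s^T\xi|\le\lambda_k\|\xi\|_\infty.$$

The last inequality follows from convexity in $\xi$. If $BR\xi=0$ for some $B\in\boldsymbol B(1/\lambda_k)$, then $|\xi_i|\le v^T|R\xi|/\lambda_k<\|\xi\|_\infty$ for every $i$. This is impossible.

For sharpness, let the columns of $B_c$ be all the vectors $s\in\{\pm1\}^k$, and let $B_\Delta=ee^T$. As in Theorem 4, the sign pattern gives $r=1$. Suppose that (4) holds. We may normalize $R$ so that $B_cR=I$. Denoting the rows of $R$ by $h_s^T$, we have $\sum_ss^Th_s=k$.

Every $\sigma\in\{\pm1\}^k$ satisfies $\|R\sigma\|_1<1/\delta$. Otherwise the matrix

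$$B=B_c-\sigma\operatorname{sgn}(R\sigma)^T/\|R\sigma\|_1$$

would belong to $\boldsymbol B(\delta)$ and satisfy $BR\sigma=0$.

For uniformly random $\sigma$, symmetry gives $\mathbb E[\operatorname{sgn}(s^T\sigma)\sigma]=(\lambda_k/k)s$. Hence

$$\frac1\delta>\mathbb E\|R\sigma\|_1\ge\sum_s\mathbb E\big[\operatorname{sgn}(s^T\sigma)h_s^T\sigma\big]=\frac{\lambda_k}k\sum_ss^Th_s=\lambda_k.\qquad\square$$

Since $\lambda_k\ge3/2$ for $k\ge3$, squaring up is lossless for all free systems with $k$ equations exactly when $k\le2$.

For free variables, the choice recommended in [7] corresponds to $R=B_c^T$. It has no guarantee even for $k=1$. With $B_c=(1\ \ 1)$ and $B_\Delta=(\varepsilon\ \ 1)$, $0<\varepsilon<1$, it fails at $\delta=2$, although $r=1/\varepsilon$. For radii of low rank, weighting the variables repairs it. The proof uses Gaussian rounding as in [10].

**Theorem 6.** *Let $B_\Delta=\sum_{l=1}^\rho u_lv_l^T$ with nonnegative vectors $u_l,v_l$, and put $K=8\rho\sqrt{2\ln(8n)}$. If $\boldsymbol B(K)$ has full row rank, then (4) holds with $\delta=1$ and $R=T_wB_c^T$ for some $w>0$.*

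*Proof.* Let $\Gamma$ range over the positive semidefinite $k\times k$ matrices of trace $1$. Put $\gamma_i=\sqrt{\Gamma_{ii}}$ and

$$f_j(\Gamma)=(B_c^T\Gamma B_c)_{jj}-(B_\Delta^T\gamma)_j^2,\qquad j=1,\dots,n.$$

These functions are convex, because $\sqrt{\Gamma_{ii}\Gamma_{i'i'}}$ is concave.

We claim that $\max_jf_j(\Gamma)>0$ for every $\Gamma$. Suppose not, and let $p$ be a centered Gaussian vector with covariance $\Gamma$. The Gaussian tail bound and a union bound show that

$$|B_c^Tp|\le\sqrt{2\ln(8n)}\,B_\Delta^T\gamma\tag{9}$$

with probability at least $3/4$.

Each event $|p_i|<\gamma_i/(4\rho)$ has probability at most $1/(4\rho)$. By Markov's inequality, the indices for which it occurs contribute more than half of $u_l^T\gamma$ with probability at most $1/(2\rho)$. So, with probability at least $1/2$,

$$u_l^T|p|\ge u_l^T\gamma/(8\rho)\quad\text{for all }l.\tag{10}$$

Some $p\ne0$ satisfies both (9) and (10), and then $|B_c^Tp|\le KB_\Delta^T|p|$. Choosing the columns separately, we find $B\in\boldsymbol B(K)$ with $B^Tp=0$. This contradiction proves the claim.

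By the minimax theorem, some $w\ge0$ satisfies $\sum_jw_jf_j(\Gamma)>0$ for all $\Gamma$. By compactness, we may take $w>0$. Write $\|y\|_w^2=y^TT_wy$. Taking $\Gamma=pp^T$ for a unit vector $p$, we obtain

$$\|B_c^Tp\|_w>\|B_\Delta^T|p|\|_w\ge\|(B-B_c)^Tp\|_w$$

for all $B\in\boldsymbol B(1)$. The Cauchy–Schwarz inequality now gives $p^TBT_wB_c^Tp>0$. □

**Corollary 1.** *For $n\ge2k\ge4$, the worst-case price among $k\times n$ free systems with $B_\Delta$ of rank one is $\Theta(\sqrt{\min\{k,\ln n\}})$.*

*Proof.* Theorems 5 and 6 give the upper bound. For the lower bound, let $j\le k$ be maximal with $2^j\le n/2$. Take the $j\times2^j$ example of Theorem 5, add an exact identity block of order $k-j$ on the diagonal, and pad with zero columns. The value $r=1$ is unchanged.

Suppose that $R$ satisfies (4) for the padded matrix. The last $k-j$ rows of $BR$ do not depend on $B$. Restricting $R$ to their kernel and keeping its first $2^j$ rows gives a matrix satisfying (4) for the original block. So the price is at least $\lambda_j$. □

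## 3 Application to overdetermined systems

Full column rank of a tall interval matrix $\boldsymbol A$ is commonly certified by finding a real matrix $R$ such that $RA$ is nonsingular for all $A\in\boldsymbol A$. Selecting a square submatrix and multiplying by the pseudoinverse of the center are two instances; see [12]. Transposition turns our results into bounds for the best such preconditioner.

**Corollary 2.** *Let $\boldsymbol A$ be an $n\times k$ interval matrix such that $\boldsymbol A(k\delta)$ has full column rank, where $\delta>0$. For some real $R$, every member of the interval arithmetic product $R\boldsymbol A(\delta)$ is strictly diagonally dominant by columns.*

*For $k\ge54$ and $n=k+1$, the factor $k$ cannot be replaced by any number below $\frac12\lfloor k/9\rfloor-1$, even if only nonsingularity of all the products $RA$ is required.*

*Proof.* The interval product has center $RA_c$ and radius $\delta|R|A_\Delta$. Transpose (5) and Theorem 4. □

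Theorems 4 and 5 also exhibit compact convex sets of surjective matrices whose kernels have no common complement. In particular, the equivalence asserted in [5, Theorem 2.5] does not hold, even for interval matrices.

## Conclusion

We determined the order of the worst-case price of squaring up for systems whose equations have nondegenerate right-hand side intervals. It is linear in the number of equations, and the linear program (2) attains this order. A better choice of added equations or a sharper enclosure cannot improve the order. Continuous nonlinear equations and subexponential subdivision of the data cannot improve it either. The price is much smaller for free variables when the radii have low nonnegative rank and the number of variables is polynomial in $k$.

We obtained exact constants for radii of rank one. For arbitrary radii, the constant in the linear term remains undetermined. In particular, we do not know whether $2k$ in Theorem 1 can be replaced by $k$.
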